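# Optimal Redundancy of Long-Phrase LZ77 with Fixed Token Codes: Three Regimes and the Exponent 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how close LZ77 with a window of $W=2^B$ symbols can come to the entropy rate $h$ when both its token code and its parser are optimized. The source is a stationary, irreducible, aperiodic, first-order Markov chain on a finite alphabet. Each literal and each length–distance pair has a fixed cost. To exclude symbolwise coding, a fixed positive fraction of the phrases must have length at least $(\log B)^4$. Under these assumptions the least redundancy is $(h/B)(\frac12\log B-\log\log B+O(1))$ if the varentropy is positive, $\Theta(1/B)$ if the varentropy is zero and some transition is forbidden, and $\Theta(B^{-3/2})$ in the remaining case of a uniform iid source. Match-length-dependent windows attain all three bounds. On the uniform source, a single window with $B$-bit distances cannot go below order $1/B$, so the windows change the exponent of the redundancy.

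**Index Terms.** Data compression, LZ77, sliding window, redundancy, optimal parsing, varentropy, branching processes, Sidon sets.

## I. Introduction

LZ77 [1] describes its input by literals and by pointers into the last $W=2^B$ symbols. In the variant studied by Wu [2], a match of length $\ell$ has its own window $W(\ell)\le W$, so its distance takes only $\log W(\ell)$ bits.

Wu proves that such windows can save a rate polynomially small in $W$, but finds no effect on the leading redundancy term. On uniform iid data, greedy parsing with logarithmic length costs and a fixed full-window threshold has redundancy $\Omega((\log B)/B)$. A better length code gives $O((\log\log B)/B)$. That paper leaves open whether windows can affect the leading term, and whether another code and parser can reach $B^{-p}$ with $p>1$.

Both questions are part of a larger one: what is the least redundancy over all token codes and all parsers? We answer it for first-order Markov sources, fixed token costs, and parsers that use long phrases, as defined in Section II. The contributions are as follows.

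1. *Redundancy below $1/B$* (Section IV). On a uniform iid source, an explicit format with increasing windows has redundancy $O(B^{-3/2})$. A single window gives $\Omega(1/B)$, whatever the length code.
2. *Optimality of the exponent* (Section V). No joint code for lengths and distances improves on the order $B^{-3/2}$, even with unlimited lookahead.
3. *The other Markov sources* (Section VI). No other source in the class admits redundancy $o(1/B)$. For positive varentropy we find the optimum to within $O(1/B)$, and for zero varentropy we find its order.

The exponent $3/2$ comes from a balance. Suppose the parser keeps $N$ competing partial parses. Random fluctuation in their number costs about $1/N$ bits per phrase. They share only $O(B)$ possible endpoints, so collisions cost about $N/B$ bits per phrase. The sum is smallest at $N\asymp\sqrt B$, and a phrase has about $B/h$ symbols.

The results are asymptotic limits of the pointer format. The constructions are tuned to the source and have large constants.

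*Related work.* Wyner [3] found redundancy $(h+o(1))(\log B)/B$ for a greedy fixed-database algorithm on finite-memory sources. Further bounds for particular parsers and codes appear in [4]–[6]. Wyner and Wyner [7] obtained $O(1/B)$ with a variant of the Bender–Wolf scheme [8]. Its length code uses the contents of the window, so it lies outside our model. Minimum-cost parsing has been studied as an algorithmic problem [9], [2, App. C], and compared with greedy parsing in the worst case [10].

Our proofs borrow several tools: the Sidon sets of Erdős and Turán [11], Chen–Stein dependency bounds [12], McDiarmid's edge-replacement argument [13], and the fractional-moment method for directed polymers [14]. The term $-\log\log B$ comes from the mechanism that gives speed $\ln\ln N$ in the exponential selection model of Brunet, Derrida, Mueller, and Munier [15]. We use their potential function in Section VI.

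*Organization.* Section II gives the model and the main theorem, and Section III collects common tools. Sections IV and V treat the uniform source. Section VI treats the others.

## II. Parsing Model and Main Theorem

This section specifies the sources and schemes over which the redundancy is optimized.

*Sources.* Let $(X_i)_{i\in\mathbb Z}$ be a stationary, irreducible, aperiodic first-order Markov chain on $A\ge2$ symbols. Write $P(u)$ for the probability of a word, $P(b\mid a)$ for the transition probabilities, and $h$ for the entropy rate. The varentropy is
$$\sigma^2:=\lim_{\ell\to\infty}\ell^{-1}\operatorname{Var}\log P(X_1^\ell).$$

*Tokens and parses.* A token is a literal, of length one, or a match $(\ell,d)$ with $\ell\ge1$ and $1\le d\le W=2^B$. Vertex $i$ is the boundary after $X_i$. At vertex $i$, token $t$ outputs a word $u_t(i)$ determined by $X_{\le i}$. Overlapping copies are allowed. The token is *valid* at $i$ if $u_t(i)=X_{i+1}^{i+\ell}$, and it then gives an edge from $i$ to $i+\ell$.

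A parse of $X_1^n$ is a path from $0$ to $n$. The decoder knows $X_{1-W}^0$; sending these symbols would not change any rate below.

*Formats.* A format assigns each token a cost in $[0,\infty]$, subject to $\sum_t2^{-\operatorname{cost}(t)}\le1$. It may depend on the source and on $B$. In a *window format*, a match costs $a(\ell)+\log W(\ell)$ if $d\le W(\ell)$ and is otherwise unavailable. In a *single-window format*, $W(\ell)=W$ for every $\ell$.

*Schemes.* A scheme consists of a format and, for each $n$, an arbitrary function of $X_{1-W}^n$ that selects a parse. If that parse costs $C_n$ bits, the redundancy is
$$\rho:=\liminf_{n\to\infty}\mathbb EC_n/n-h.$$

Literals alone code an iid source without redundancy, so some condition must force the use of the dictionary. Fix any $0<\delta<1$. A *dictionary scheme* is one in which, for all large $n$, the expected number of phrases of length at least $(\log B)^4$ is at least $\delta$ times the expected number of all phrases. For comparison, typical greedy phrases have length about $B/h$. Let $\rho^*(B)$ be the infimum of $\rho$ over dictionary schemes.

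*Notation.* Logarithms have base two, and $B$ is a sufficiently large integer. The positive constants $c,C$ may change from line to line and depend only on the source and $\delta$. A quantity is *negligible* if it is $O(B^{-k})$ for every fixed $k$, uniformly over schemes.

**Theorem II.1 (Optimal redundancy).** Exactly one of the following cases applies to the source.

(a) If $\sigma>0$, then
$$\rho^*(B)=\frac hB\Big(\frac12\log B-\log\log B+O(1)\Big).$$

(b) If $\sigma=0$ and some transition has probability zero, then $\rho^*(B)=\Theta(1/B)$.

(c) If the source is uniform iid, then $\rho^*(B)=\Theta(B^{-3/2})$.

In each case a window format attains the upper bound. In case (c), every single-window dictionary scheme has $\rho\ge c/B$.

## III. Basic Bounds: Recoding and Decoupling

This section supplies two tools. Recoding gives lower bounds that hold for every parser. Decoupling replaces dependent matches by independent edges.

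We use three standard facts about the source. Put $I(i,j):=-\sum_{i<s\le j}\log P(X_s\mid X_{s-1})$, which differs from $-\log P(X_{i+1}^j)$ by a bounded amount.

- **(M1)** We have $P(u)\le Ce^{-c|u|}$. Given all earlier symbols, or all later symbols, $u$ has probability at most $CP(u)$. The joint law of a past and a future separated by $g$ symbols is within $Ce^{-cg}$ of the product law in total variation.
- **(M2)** There is a function $\psi$ on the alphabet for which $I(0,j)-hj+\psi(X_j)-\psi(X_0)$ is a martingale. Its increments are bounded and have variance $\sigma^2$.
- **(M3)** If $\sigma>0$, then $I(0,\ell)$ lies in any given unit interval with probability at most $C/\sqrt\ell$. This follows from the Berry–Esseen theorem for Markov chains [16].

If $\sigma=0$, then (M2) gives $P(b\mid a)=2^{-h+\psi(b)-\psi(a)}$ on allowed transitions. Hence $P(u)\ge c2^{-h|u|}$ whenever $P(u)>0$. If all transitions are allowed, summing over $b$ shows that $\psi$ is constant, so the source is uniform iid. The three cases of Theorem II.1 are therefore exhaustive.

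### A. Recoding

**Lemma III.1 (Recoding).** Let $\nu'$ be a subprobability on the next token that may depend on the decoded history and the earlier tokens. Every parser, with tokens $t_1,t_2,\dots$, satisfies
$$\mathbb E\sum_j-\log\nu'(t_j)\ge nh.$$

*Proof.* Fix $X_{\le0}$. The token sequences of total length $n$ form a prefix-free set, so their products of probabilities sum to at most one. Each sequence determines $X_1^n$. Apply Gibbs' inequality and $H(X_1^n\mid X_{\le0})=nh$. $\square$

Fix a dictionary scheme and a large $n$. Let $\bar N$ be the expected number of phrases. Let $\nu(t)$ be the expected number of uses of $t$, divided by $\bar N$. Gibbs' inequality gives
$$\mathbb EC_n-nh\ge\Delta:=\mathbb E\sum_j-\log\nu(t_j)-nh.\tag{1}$$
Put
$$L_0:=\lceil(\log B)^3\rceil,\qquad \bar L:=\lceil(B+B^{2/3})/h\rceil,$$
and let $\mathcal T$ be the set of matches with $L_0\le\ell\le\bar L$ and $d\ge\ell$.

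**Lemma III.2 (Token frequencies).**

(i) The probability that some match of length $\bar L$ is valid at a given vertex is negligible, and $\bar N\ge n/(2\bar L)$.

(ii) We have $\nu(\mathcal T)\ge\delta/2$. Tokens in $\mathcal T$ cover $n(1-O(1/\log B))$ symbols in expectation.

(iii) Let $f_t$ be functions of words with values in $[0,B]$. At a given vertex $i$, except with negligible probability,
$$\Big|\sum_{t\in\mathcal T}\nu(t)\big[f_t(u_t(i))-\mathbb Ef_t(X_1^{\ell(t)})\big]\Big|\le1/B.$$

*Proof.* Put $x:=2^{-B-B^{2/3}/2}$. By (M2) and Azuma's inequality, the event $P(X_{i+1}^{i+\bar L})>x$ has negligible probability. By (M1), a match whose output has probability at most $x$ is valid with conditional probability at most $Cx$. A union bound over distances proves the first claim.

Every length-$\bar L$ part of a longer match is a valid match. Phrases longer than $\bar L$ therefore cover a negligible expected fraction of the input, which completes (i).

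It follows that $\nu(t)\le2\bar LCe^{-c\ell(t)}$, which is negligible for $\ell(t)\ge L_0$. Thus the matches with $L_0\le\ell\le\bar L$ and $d<\ell$ have negligible total mass, as do those with $\ell>\bar L$. Phrases shorter than $L_0$ have mass at most $1-\delta$. They cover at most $L_0\bar N\le L_0n/(\delta\log^4B)$ symbols in expectation. This proves (ii).

A token in $\mathcal T$ outputs a substring of the history, so the sum in (iii) has mean zero. By (M1), the absolute covariances of one $f_t(u_t(i))$ with all such terms sum to $O(B^2\bar L^2)$. The variance is therefore $O(B^4\max_{\mathcal T}\nu)$, which is negligible. Apply Chebyshev's inequality. $\square$

### B. Decoupling

The next lemma is a form of the process approximation in [12].

**Lemma III.3 (Rare sets).** Let $(V_\alpha)$ be finitely many random finite sets, with a symmetric neighbor relation $\sim$ between distinct indices. Let $G$ be a random variable. Suppose each $V_\alpha$ is independent of the collection formed by $G$ and the other, nonneighboring sets. Replace the sets by copies independent of one another and of $G$. The joint law changes in total variation by at most
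$$2\sum_\alpha\sum_{\beta\sim\alpha}\big[\Pr(V_\alpha\ne\emptyset,V_\beta\ne\emptyset)+\Pr(V_\alpha\ne\emptyset)\Pr(V_\beta\ne\emptyset)\big].$$

*Proof.* Fix a test function $f$ with values in $[0,1]$, and replace the sets one at a time. At step $\alpha$, subtract from $f$ its value with $V_\alpha$ emptied. The difference is bounded by one in absolute value and vanishes when $V_\alpha=\emptyset$.

Now empty the unreplaced neighbors of $\alpha$ in this difference. For the original $V_\alpha$, the expectation changes by at most twice the sum of the joint probabilities. For its copy, it changes by at most twice the sum of the products. The two resulting expectations agree, by the independence hypothesis. $\square$

For the uniform source, the indicators $\mathbf 1\{X_s=X_{s'}\}$ along the edges of any forest are independent with mean $1/A$. In a segment $X_1^m$, call $(\mathbf 1\{X_s=X_{s-d}\})_{1\le s\le m}$ the *diagonal* $d$. We use the following facts.

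- **(U)** For $d\ge m$, diagonal $d$ has iid entries and is independent of all symbols outside $X_{1-d}^{m-d}$. Any two distinct diagonals $d,d'\ge m$ are independent.

For the second statement, observe that a cycle would have to alternate between the two distances, which would give it nonzero total displacement.

## IV. What the Windows Gain on Uniform Sources

This section constructs a format with redundancy $O(B^{-3/2})$ and then bounds what a single window can do. Here and in Section V, the source is uniform iid, so $h=\log A$.

### A. Match lengths on a Sidon set

Put $L:=\lfloor B/(2h)\rfloor$. Let $M$ be the largest power of two with $32M^2\le L$, and choose a prime $p$ with $2M<p<4M$. The numbers
$$L+2pk+(k^2\bmod p),\qquad0\le k<p,$$
lie in $[L,2L)$ and are more than $p$ apart. They form a Sidon set: each nonzero difference occurs for at most one ordered pair [11].

Let $J:=\lceil2\log\log B\rceil$. From this set choose $M-2$ *regular* lengths and, for each $1\le j\le J$, four *special* lengths of level $j$, all distinct. The format is as follows.

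| Token | Prefix length in bits | Remaining field | Cost minus $h\ell$ |
|---|---|---|---|
| Regular match | $\log M$ | distance in $W(\ell)=\lfloor A^\ell/M\rfloor$ | at most $0$ |
| Level-$j$ match | $\log M+j+2$ | distance in $W(\ell)=\lfloor2^jA^\ell/M\rfloor$ | at most $2j+2$ |
| Literal | $\log M$ | symbol, $h$ bits | $\log M$ |

The prefixes satisfy Kraft's inequality. The windows increase with the length and are at most $W$. If $A$ is a power of two, all fields have integer widths. We call the last column the *excess* of a token.

**Theorem IV.1 (Redundancy of order $B^{-3/2}$).** This format has a parser that makes it a dictionary scheme with $\rho=O(B^{-3/2})$.

Regular matches have no positive excess, and about one is valid at each vertex. They form a nearly critical branching process. The proof uses a few special matches to keep that process alive.

*Proof.* Put $N:=M/2^{13}$ and $m:=(B^2N+1)L$. We parse consecutive segments of length $m$ separately, and by stationarity consider $X_1^m$.

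*Step 1: independent edges.* Block $k$ consists of the vertices in $[kL,(k+1)L)$. Its first $p$ vertices are its *guard*. We use only matches that have $d\ge m$ and end outside the guards. An edge is *open* if such a match is available and valid for it.

For each supported $\ell$ and $m\le d\le W(\ell)$, let $V_{k,\ell,d}$ be the set of nonguard vertices of block $k$ at which a valid match $(\ell,d)$ within the segment ends. Two indices are neighbors if their distances differ by less than $m$. By (U), Lemma III.3 applies.

Each set is nonempty with probability at most $LA^{-L}$. The sum of these probabilities, and the number of neighbors of an index, are polynomial in $B$. Hence the product terms in the lemma have negligible sum. By (U), so do the joint terms with different distances.

Consider two distinct indices with the same distance and lengths $\ell\le\ell'$. The spacing of the lengths and the guards force the union of the two matched intervals to have at least $\ell+p$ symbols. Their joint probability is thus at most $L^2A^{-\ell-p}$. There are at most $A^\ell$ common distances, so these terms also have negligible sum.

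We may therefore take the sets $V_{k,\ell,d}$ to be independent. Define the *intensity* of an edge of length $\ell$ as $(W(\ell)-m+1)A^{-\ell}$, or zero if it ends in a guard. Up to a negligible deficit, the nonzero intensities are $1/M$ for regular edges and $2^j/M$ at level $j$.

*Step 2: fronts and drift.* A *front* after block $k$ is a set of vertices in blocks $k-1$ and $k$, with at most $4N$ in each, whose regular edges ending beyond block $k$ have total intensity at least $2N$. Any $3N$ vertices of block $k$ form a front. A *phase* consists of the next $N$ blocks.

We prove the following claim for a sufficiently large constant $j_0$, for $j_0\le j\le J$, and with $\gamma:=2^j$.

> Given any front, with probability at least $1-Ce^{-c\gamma}$ there is a front after the next phase, each of whose vertices is reachable from the old front with excess at most $3\gamma(2j+2)$. Only edges ending in that phase are used.

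Use only regular and level-$j$ edges. Put $\varepsilon:=\gamma/M=o(1)$, and number the blocks of the phase $1,\dots,N$. Start with the old front as the set of kept vertices. In each new block, keep the vertices reached by open edges from kept vertices, up to a maximum of $4N$.

After block $k$, let $\lambda_v$ be the total intensity of the edges from kept vertices to $v$. Let $\Lambda$ and $\Lambda'$ be the sums of $\lambda_v$ over blocks $k+1$ and $k+2$. Define the potential
$$S_k:=\Lambda+(1-\varepsilon/2)\Lambda'.$$
Then $S_0\ge N$. At most two edges from any vertex end in guards. A newly kept vertex $v$ therefore contributes an amount $f(v)$ to the potential, where
$$1+\varepsilon\le(1-\varepsilon/2)(1+2\varepsilon-3/M)\le f(v)\le2.$$

Without the limit of $4N$, the next potential would be
$$S':=\Lambda'+\sum_{v\text{ reached in block }k+1}f(v).$$
Vertex $v$ is reached with conditional probability at least $1-e^{-\lambda_v}\ge\lambda_v-\lambda_v^2/2$. Conditionally on the earlier blocks, this gives
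$$\mathbb ES'-S_k\ge\frac\varepsilon2S_k-\sum_{v\in\text{block }k+1}\lambda_v^2.\tag{2}$$

Split $\lambda_v=r_v+s_v$ into regular and special parts. At most $8N$ kept vertices contribute. By the Sidon property, two of them share at most one regular endpoint, so
$$\sum_vr_v^2\le\frac{8NM+(8N)^2}{M^2}\le1.$$
Also $r_v\le8N/M$, $s_v\le4\varepsilon$, and $\sum_vs_v\le32\varepsilon N$. Hence
$$\sum_v\lambda_v^2\le1+32\varepsilon N(16N/M+4\varepsilon)=1+\varepsilon N\big(\tfrac1{16}+o(1)\big).$$
Put $\eta:=\varepsilon N/8=\gamma/2^{16}$. For $j_0$ large enough, (2) yields
$$\mathbb ES'-S_k\ge\eta+3\qquad\text{whenever }S_k\ge N/2.\tag{3}$$

*Step 3: survival.* Put $\xi:=S'-\mathbb ES'$, and reveal the sets $V_{k+1,\ell,d}$ one at a time. Let $n_{\ell,d}$ count the vertices $v\in V_{k+1,\ell,d}$ for which $v-\ell$ is kept. Two matches with the same length and distance, whose endpoints are $r<L$ apart, are both valid with probability $A^{-\ell-r}$. Thus
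$$\sum_{\ell,d}\mathbb En_{\ell,d}^2\le3\sum_{\ell,d}\mathbb En_{\ell,d}=3\Lambda\le48N.$$

Each increment of the Doob martingale of $S'$ has the form $Y-\mathbb EY$ with $0\le Y\le2n_{\ell,d}$. Here $Y$ is the gain in conditional expectation relative to an empty set. For $Y\ge0$ and $\theta\ge0$, we have $\mathbb Ee^{-\theta(Y-\mathbb EY)}\le e^{\theta^2\mathbb EY^2/2}$. Therefore $\mathbb Ee^{-\theta\xi}\le e^{96N\theta^2}$ for all $\theta\ge0$.

Take $\theta:=\eta/(384N)$. This bound and Jensen's inequality give
$$\mathbb Ee^{-2\theta(\eta+\xi)}\le e^{-\theta\eta}\le\mathbb Ee^{-\theta(\eta+\xi)}.\tag{4}$$

Define the deficit $D_k:=(N+3k-S_k)^+$, so that $D_0=0$. If the limit of $4N$ binds, then $S_{k+1}\ge4N$ and $D_{k+1}=0$. Otherwise $S_{k+1}=S'$. By (3), as long as $D_k<N/2$,
$$D_{k+1}\le(D_k-\eta-\xi)^+.$$
Let $Q(y):=(e^{\theta y}-1)^2$, and note that $Q(y^+)\le Q(y)$. Expanding the square and using (4),
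$$\mathbb EQ(D_{k+1})\le e^{-\theta\eta}(Q(D_k)-1)+1\le Q(D_k)+\theta\eta.$$
Optional stopping now gives
$$\Pr\Big(\max_{k\le N}D_k\ge N/2\Big)\le\frac{N\theta\eta}{Q(N/2)}=\frac{\eta^2/384}{(e^{\eta/768}-1)^2}\le Ce^{-c\gamma}.$$
Outside this event $S_N>3.5N$. Special edges contribute at most $32\varepsilon N=o(N)$, so the remaining regular intensity is at least $3N$.

*Step 4: few special edges.* Give a path with $s$ special edges the weight $2^s$. With the special intensities doubled, the total intensity out of a vertex is at most $1+8\varepsilon$. Dividing by this number gives the transition probabilities of a killed random walk.

A path in the phase has at most $N$ edges. They end in distinct blocks and so are independent. The walk visits the last two blocks at most twice. The expected total weight of the open paths from the old front to those blocks is therefore at most
$$8N\cdot2(1+8\varepsilon)^N\le16Ne^\gamma.$$
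The expected number of such paths with more than $3\gamma$ special edges is at most $16Ne^\gamma8^{-\gamma}\le16Ne^{-\gamma}$. Except with probability $16e^{-\gamma}$, they have at most $N$ endpoints. Discarding those endpoints removes regular intensity at most $N$ and leaves a front. This proves the claim.

*Step 5: the parser.* Reach a front in block $0$ by literals. In each of the $B^2$ phases, use the least $j\in[j_0,J]$ for which the construction succeeds. If none succeeds, reach a new front by literals. This last event has negligible probability, since $2^J\ge(\log B)^2$.

Different phases use independent sets. The expected excess of a phase is thus at most
$$C+\sum_{j>j_0}3\cdot2^j(2j+2)\,Ce^{-c2^{j-1}}=O(1).$$
Trace a path back from any vertex of the last front, and finish the segment with literals. The expected excess of the segment is $O(B^2+L\log M)=O(B^2)$. The excess is always polynomially bounded, so the error in Step 1 is harmless. Dividing by $m\asymp B^2\cdot B^{3/2}$ gives the stated redundancy.

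The expected number of literals per segment is $O(B)$, against $\Theta(B^{5/2})$ matches. Hence this is a dictionary scheme. $\square$

The minimum-cost parse in this format costs no more than the parse just constructed.

### B. Comparison with a single window

**Proposition IV.2 (Single-window lower bound).** On the uniform source, every single-window dictionary scheme has $\rho\ge c/B$.

*Proof.* Let $\mu$ be the distribution that $\nu$ induces on literals and match lengths. Put $x:=h\ell-B$ for a match and $x:=h$ for a literal. Gibbs' inequality gives
$$(\mathbb EC_n-nh)/\bar N\ge r:=H(\mu)-\mathbb E_\mu x.$$
By Lemma III.2(i), it suffices to show that $r\ge c$.

Recode each distance as an index among the distinct outputs of the given length. There are at most $\min\{W,A^\ell\}$ of these. With $x^-:=\max\{-x,0\}$, Lemma III.1 gives $r\ge\mathbb E_\mu x^-\ge0$.

Fix a constant $K>0$ and put $\ell_*:=\lfloor(B+K)/h\rfloor$. For $\ell_*\le d\le W/2$, consider the events that $(\ell_*,d)$ and $(\ell_*,d')$ have the same output, where $3W/4<d'\le W$. They are pairwise independent by the forest property, and each has probability at least $2^{-K}/W$. By the second-moment inequality, one of them occurs with probability bounded below in terms of $K$.

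The expected number of distinct outputs of length $\ell_*$ is therefore at most $(1-2c'_K)W$ for some $c'_K>0$. Changing one history symbol changes at most $2\ell_*$ outputs. By the bounded-differences inequality, the number is at most $(1-c'_K)W$ except with negligible probability. Shorter outputs are prefixes of these, so the same bound holds for all $\ell\le\ell_*$. Lemma III.1 now gives, for some $c_K>0$,
$$r\ge c_K\,\mu(\text{match with }x\le K)-o(1).$$
Matches have mass at least $\delta$, so
$$\mathbb E_\mu x^+\ge K(\delta-r/c_K-o(1)).$$

Finally, Gibbs' inequality with weights $2^{-|x|/2}$ gives $H(\mu)\le C_0+\frac12\mathbb E_\mu|x|$, where $C_0$ depends only on $A$. Together with $r\ge\mathbb E_\mu x^-\ge0$, this implies $\mathbb E_\mu x^+\le2C_0+3r$. Taking $K:=(4C_0+4)/\delta$ forces $r\ge c$. $\square$

## V. What No Token Code Can Gain

This section proves that the exponent $3/2$ is optimal. The first lemma expresses the balance described in the introduction: small weights are lost to collisions, and large weights to fluctuation.

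**Lemma V.1 (Loss at a cut).** Consider $L$ independent finite Poisson processes of positive weights. Let $U$ be the sum of all weights, and put $\mu:=\mathbb EU$. Let $U^*$ be the sum of the $L$ maxima, where an empty maximum is zero. If $s\ge0$, $\mu\ge1/4$, and $s+\mu\le4$, then
$$\mathbb E\sqrt{s+U^*}\le\frac{1+s+\mu}2-\frac c{\sqrt L}.$$

*Proof.* Put $x_0:=L^{-1/2}$ and $\varphi(y):=y-1+e^{-y}$. This function is increasing and convex on $[0,\infty)$, and $\varphi(y)\ge y^2/3$ on $[0,1]$.

Suppose first that weights at most $x_0$ contribute at least $1/8$ to $\mu$. Let $\lambda_j(x)$ be the mean number of weights above $x$ in process $j$. Then $\sum_j\int_0^{x_0}\lambda_j(x)\,dx\ge1/8$, and Jensen's inequality gives
$$\mu-\mathbb EU^*=\sum_j\int_0^\infty\varphi(\lambda_j(x))\,dx\ge Lx_0\,\varphi\Big(\frac1{8Lx_0}\Big)\ge\frac c{\sqrt L}.$$
The result follows from $\sqrt y\le(1+y)/2$.

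Otherwise, weights above $x_0$ contribute at least $1/8$. Let $\Pi$ be the total intensity measure. For every $\theta>0$,
$$\mathbb Ee^{-\theta(s+U)}=e^{-\theta(s+\mu)}\exp\int\varphi(\theta x)\,\Pi(dx).$$
The last factor is at least one. For $1\le\theta\le2$ it is at least $1+cx_0$, because $\varphi(x)/x$ increases. Substitute these bounds in
$$\sqrt y=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-\theta y})\theta^{-3/2}\,d\theta.$$
Since $s+\mu\le4$, we get $\mathbb E\sqrt{s+U}\le\sqrt{s+\mu}-cx_0$. Now use $U^*\le U$. $\square$

**Theorem V.2 (Lower bound for every format).** On the uniform source, every dictionary scheme has $\rho\ge cB^{-3/2}$.

*Proof.* Put $L:=\bar L$ and $m:=B^3$. By (1), we may charge $-\log\nu(t)$ for token $t$. Give it the weight $\omega(t):=\nu(t)A^{\ell(t)}$, and multiply weights along paths. A path from $i$ to $j$ of weight $\omega$ then costs $h(j-i)-\log\omega$.

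We prove the following claim.

> With probability $1-O(B^{-2})$, every path from $[0,L)$ to $(m-L,m]$ whose tokens have length at most $L$ has weight at most $2^{-cmB^{-3/2}}$.

This suffices. By Lemma III.2(i), except with negligible probability, the parse contains such a path in any given segment of $m$ symbols. Costs are nonnegative, so the expected cost per segment is at least
$$(1-O(B^{-2}))\big(h(m-2L)+cmB^{-3/2}\big).$$
The theorem follows because $L/m=O(B^{-2})$.

*Step 1: separating the short matches.* For each nonempty word $u$ of length at most $L$, add a *raw token* that outputs $u$, with mass $B^{-3}A^{-|u|}$ and weight $B^{-3}$. Delete all matches of weight below $B^{-3}$. No maximum path weight decreases. The added mass is $LB^{-3}$, and every remaining match satisfies
$$A^{-\ell(t)}\le B^3\nu(t).\tag{5}$$

Let $\mathcal D$ consist of $0$ and the distances of the remaining matches shorter than $L_0$. By (5), $|\mathcal D|\le1+B^3A^{L_0}$. Among the shells
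$$\{d:\ km\le\operatorname{dist}(d,\mathcal D)<(k+1)m\},\qquad1\le k\le B^8,$$
choose one whose matches have mass at most $B^{-8}$. By (5), one of these matches is valid in the segment with probability at most $mB^3B^{-8}=B^{-2}$. Delete them.

Call a distance *inner* if it is closer to $\mathcal D$ than this shell, and *outer* if it is farther. There are at most $2B^8m|\mathcal D|$ inner distances. The probability that one of them has a valid match of length $2L_0$ in the segment is therefore negligible. Delete the inner matches of length at least $2L_0$.

The literals, raw tokens, and remaining inner matches are the *inner tokens*. They satisfy
$$\sum_{t\text{ inner}}\nu(t)\ell(t)\le2L_0+L^2B^{-3}\le3L_0.\tag{6}$$
Every outer match has $\ell\ge L_0$. Its distance differs by at least $m$ from $0$ and from every inner distance.

*Step 2: independent outer edges.* For outer $d$, let $V_d$ be the set of valid edges in the segment with distance $d$. Put $p_d:=\mathbb E|V_d|$. Then
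$$\max_dp_d\le2mA^{-L_0},\qquad\sum_dp_d\le mB^3.$$
Apply Lemma III.3, with neighbors $|d-d'|<m$ and with $G$ the symbols that determine the inner edges. By (U), the error is at most $8m(\max_dp_d)\sum_dp_d$, which is negligible. We may thus take the $V_d$ independent of one another and of $X$.

Some outer distance has two disjoint valid edges with probability at most $\sum_dp_d^2$, which is also negligible. It remains to bound the probability of a heavy path that uses each outer distance at most once.

For one outer distance at a time, replace its edges by independent Poisson numbers of copies, with mean $A^{-\ell}$ for length $\ell$. Given everything else, the event in question is either certain or says that some edge in a specified set $F$ is present. Put $x:=\sum_{e\in F}A^{-\ell(e)}\le p_d$. The old conditional probability is at most $x$, and the new one is $1-e^{-x}\ge x-p_d^2/2$. All the replacements together lower the probability by a negligible amount at most.

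It is therefore enough to prove the claim with Poisson outer edges independent of $X$. Divide all masses and weights by $1+LB^{-3}$, so that the total mass is at most one. This changes path weights by a factor $2^{O(B)}$, which is harmless because $mB^{-3/2}=B^{3/2}$.

*Step 3: the weight crossing a cut.* Fix a start $s_0\in[0,L)$. Let $Z_i$ be the largest weight of a path from $s_0$ to $i$, or zero if there is none. An edge from $i$ to $k$ *crosses* the cut $s$ if $i\le s<k$.

Let $\mathcal F_s$ contain $X_{\le s}$ and the outer edges ending at or before $s$. Let $\mathcal F_s^+$ also contain the outer edges crossing $s$. For $k>s$, put
$$y_k:=\sum_{e\text{ inner}}Z_{i(e)}\,\omega(e)\Pr(e\text{ valid}\mid X_{\le s})+\max_{e\text{ outer, present}}Z_{i(e)}\,\omega(e).$$
Here $e$ ranges over the edges that cross $s$ and end at $k$, and $i(e)$ is the start of $e$. Put $Y_s:=\sum_ky_k$.

Consider the renewal process whose steps are the lengths of independent tokens drawn from $\nu$, with missing mass treated as killing. Let $R(r)\le1$ be its probability of visiting $r$. Given the past at its start, each edge has mean valid weight $\nu(t)$, counting copies. A path to $j>s$ crosses $s$ exactly once. Bounding the best continuation by the sum over all continuations gives
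$$\mathbb E[Z_j\mid\mathcal F_s^+]\le\sum_ky_kR(j-k)\le Y_s.\tag{7}$$

A renewal step is shorter than $(\log B)^4$ with probability at most $1-\delta/2$. The expected number of renewals in an interval of length $2L$ is therefore $O(L/\log^4B)$.

*Step 4: contraction.* Choose the next cut $s'$ uniformly from the integers in $(s+L,s+2L]$, independently of everything else. Condition on $\mathcal F_s^+$. If $Y_s=0$, then $Y_{s'}=0$ almost surely. Otherwise scale the weights $Z_i$ so that $Y_s=1$.

Let $S_{\rm in}$ be the inner part of $Y_{s'}$. Let $S_{\rm out}$ be the sum of $Z_{i(e)}\nu(e)$ over all possible outer edges crossing $s'$. Put $S:=S_{\rm in}+S_{\rm out}$. These quantities are $\mathcal F_{s'}$-measurable.

The renewal process crosses $s'$ at most once, so (7) gives $\mathbb ES\le1$. An edge of length $\ell$ crosses $s'$ for at most $\ell$ of its $L$ possible values. By (6), (7), and the renewal count,
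$$\mathbb ES_{\rm in}\le\frac{3L_0}L\cdot O\Big(\frac L{\log^4B}\Big)=o(1).$$
Thus the event $\{S\le4,\ S_{\rm in}\le1/4\}$ has probability at least $1/2$.

Given $\mathcal F_{s'}$, the outer edges crossing $s'$ form $L$ independent Poisson processes of weights, one per endpoint, with total mean $S_{\rm out}$. In all cases,
$$\mathbb E[\sqrt{Y_{s'}}\mid\mathcal F_{s'}]\le\sqrt S\le(1+S)/2.$$
On the event above, the final bound improves by $c/\sqrt L$. If $S_{\rm out}\ge1/4$, this is Lemma V.1. If not, then $S\le1/2$, so $\sqrt S$ is below $(1+S)/2$ by a constant. Averaging and undoing the scaling,
$$\mathbb E[\sqrt{Y_{s'}}\mid\mathcal F_s^+]\le(1-c/\sqrt L)\sqrt{Y_s}.$$

Start from $\mathbb EY_{s_0}\le1$ and make $\lfloor m/(2L)\rfloor-1$ further cuts, all before $m-L$. For $m-L<j\le m$, inequality (7) gives
$$\mathbb E\sqrt{Z_j}\le2^{-cmL^{-3/2}}.$$
Markov's inequality and a union bound over the $L^2$ pairs $(s_0,j)$ prove the claim. $\square$

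Theorems IV.1 and V.2 and Proposition IV.2 establish case (c) of Theorem II.1.

## VI. The Other Markov Sources

This section proves cases (a) and (b). In both, a fixed format wastes code space because a token's cost cannot depend on the word that it copies.

### A. Lower bounds

**Theorem VI.1 (Lower bounds by recoding).** In case (a), every dictionary scheme satisfies
$$\rho\ge\frac hB\Big(\frac12\log B-\log\log B-C\Big).$$
In case (b), every dictionary scheme satisfies $\rho\ge c/B$.

*Proof.* In each case we define new token weights $\nu'$. A vertex is *exceptional* if they can sum to more than one there. At such vertices we use $\nu$ instead, so that Lemma III.1 applies.

*Case (a).* For a token $t$ with output $u$, put $e:=\log(P(u)/\nu(t))$. Keep $\nu'=\nu$ outside $\mathcal T$, and on $\mathcal T$ set
$$\nu'(t):=\nu(t)\,\frac{\sqrt\ell}{C_1\log B}\,2^{-|e|/\log B}.$$
By (M3), $\mathbb E2^{-|e|/\log B}\le C(\log B)/\sqrt\ell$ for $t\in\mathcal T$. For large $C_1$, the mean of $\nu'(\mathcal T)$ is thus at most $\nu(\mathcal T)/2$. By Lemma III.2(ii) and (iii), each vertex is exceptional with negligible probability. Lemma III.1 gives
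$$\Delta\ge\mathbb E\sum_{t_j\in\mathcal T}\Big(\tfrac12\log\ell_j-\log\log B-C\Big)-\frac1{\log B}\,\mathbb E\sum_j|e_j|.\tag{8}$$
The loss at exceptional vertices has been absorbed in $C$.

We next bound the last sum. At a given vertex, the probability that some valid token has $e\le-x$ is at most $\sum_tC2^{-x}\nu(t)=C2^{-x}$, by (M1). Hence
$$\mathbb E\sum_je_j^-\le2\bar N\log B+Cn/B^2.$$
Also $\mathbb E\sum_je_j\le\Delta+C\bar N$, because the values of $I$ add over phrases and $\mathbb EI(0,n)=nh$. Since $n\le2\bar L\bar N$, we obtain
$$\mathbb E\sum_j|e_j|\le\Delta+C\bar N\log B.$$

Substitute this in (8) and use $\nu(\mathcal T)\ge\delta/2$. With $\Gamma(\ell):=\frac12\log\ell-\log\log B-C_2$ for a suitable constant $C_2$,
$$\Big(1+\frac1{\log B}\Big)\Delta\ge\mathbb E\sum_{t_j\in\mathcal T}\Gamma(\ell_j).$$
For large $B$, the ratio $\Gamma(\ell)/\ell$ is positive and decreasing on $\ell\ge L_0$. By Lemma III.2(ii),
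$$\Delta/n\ge(1-O(1/\log B))\,\Gamma(\bar L)/\bar L.$$
This is the stated bound, since $\bar L=(B/h)(1+O(B^{-1/3}))$.

*Case (b).* Let $k(a)$ be the stationary probability of the set of symbols allowed after $a$. Then $\kappa:=\sum_aP(a)k(a)<1$. Put $\lambda:=\nu(\mathcal T)\ge\delta/2$.

The state $s$ is the last decoded symbol if the previous token lies in $\mathcal T$, and is $*$ otherwise. Every symbol is allowed after $*$, and $k(*):=1$. Put $f(s):=1-\lambda+\lambda k(s)$, which lies in $[c,1]$.

Let $s_t$ be the state after token $t$. Let $\chi_t=0$ if $t\in\mathcal T$ and its first output symbol is forbidden after $s$, and let $\chi_t=1$ otherwise. The first and last symbols of a long word are asymptotically independent by (M1). Hence Lemma III.2(iii) gives, for all $s$ and except with negligible probability,
$$\begin{aligned}\sum_t\nu(t)\chi_tf(s_t)&=1-\lambda+\lambda k(s)(1-\lambda+\lambda\kappa)+o(1)\\&=f(s)-\lambda^2k(s)(1-\kappa)+o(1)\\&\le(1-c)f(s).\end{aligned}$$

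Take $\nu'(t):=\nu(t)\chi_tf(s_t)/((1-c)f(s))$. Almost surely, every token in the parse has $\chi_t=1$. The ratios of $f$ telescope, with a bounded loss for each exceptional vertex. Lemma III.1 gives $\Delta\ge c\bar N-O(1)$, and $\bar N\ge n/(2\bar L)$ completes the proof. $\square$

### B. Window formats that attain the bounds

Both constructions use one layered graph. Put
$$g:=\lceil(\log B)^2\rceil,\qquad M:=\lfloor B^{0.9}\rfloor,\qquad T:=B^2.$$
Let $L$ be the largest multiple of $g$ with $h(L+Mg)+B^{0.7}\le B$. Then $L=B/h-O(B^{0.95})$. Segments have length $m:=TL+Mg$.

For $0\le t\le T$, layer $t$ consists of the vertices $tL+kg$ with $0\le k<M$. Join each vertex to every vertex of the next layer. Edge $e$ has length $\ell_e$ and covers the word $u_e$. There are $2M-1$ lengths, so a flag and a length index take $\lceil\log M\rceil+2$ bits. A literal takes $1+\lceil\log A\rceil$ bits.

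**Lemma VI.2 (Independent edges).** Suppose $2^{B/2}\le W(\ell)\le W$ for these lengths. One can declare edges *open*, on an extended probability space, so that:

(i) given $X_0^m$, edges are open independently, with probabilities at least $c\min\{1,W(\ell_e)P(u_e)\}$;

(ii) except with negligible probability, every open edge has a valid match within its window.

*Proof.* For $1\le r\le W$, let chunk $r$ consist of the $B^2$ symbols following position $-2rB^2$. By (M1), we may take the chunks independent of one another and of $X_0^m$, with error at most $CWe^{-cB^2}$. Except with probability $Cm^2e^{-cg}$, no word of length $g$ occurs twice in $X_1^m$. Condition on such an $X_0^m$.

Assign to edge $e$ the first
$$n_e:=\big\lfloor B^{-2}\min\{1/P(u_e),\,W(\ell_e)/4\}\big\rfloor$$
chunks. An occurrence of $u_e$ in one of them has distance at most $m+2n_eB^2\le W(\ell_e)$.

The number of occurrences of $u_e$ in one chunk has mean $\Theta(B^2P(u_e))$. By (M1), its second moment is at most its mean times
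$$1+C\sum_{k\le B^2}e^{-c\min\{k,\ell_e\}}=O(1).$$
Thus $u_e$ occurs in the chunk with probability $\Theta(B^2P(u_e))$.

Take distinct edges $e,e'$ with $\ell_e\le\ell_{e'}$. Any occurrence of $u_{e'}$ has at least $g$ symbols outside any occurrence of $u_e$. Otherwise the occurrences would share a word of length $g$, and would have to be aligned as in $X_1^m$. All endpoints there are multiples of $g$, so this would force $e=e'$.

By (M1), both words therefore occur in a given chunk with probability at most $CB^4P(u_e)e^{-cg}$. The product of their separate probabilities obeys the same bound. Apply Lemma III.3 to the occurrence events indexed by $(e,r)$ with $r\le n_e$, taking events in the same chunk as neighbors. The error is at most $C(TM^2)^2B^2e^{-cg}$, which is negligible.

Declare $e$ open if one of its $n_e$ decoupled events occurs. This gives (i) and (ii). On the excluded values of $X_0^m$, declare all edges open. $\square$

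**Theorem VI.3 (Matching upper bounds).** In case (a), some dictionary scheme with a window format satisfies
$$\rho\le\frac hB\Big(\frac12\log B-\log\log B+C\Big).$$
In case (b), some such scheme satisfies $\rho\le C/B$.

*Proof.* In each segment, the parser takes the cheapest path through the layers, using literals to reach layer $0$ and to finish after layer $T$. If no such path exists, it uses only literals. The cost is always $O(m)$.

We exhibit a cheap path except with negligible probability. The expected number of literals is then $O(Mg)=o(T)$, so the scheme is a dictionary scheme.

*Case (b).* Set $\log W(\ell):=\lceil h\ell-\log M\rceil+K$ for a large integer constant $K$. A match costs $h\ell+O(1)$. Since $P(u_e)\ge c2^{-h\ell_e}$, each edge is open with probability at least $8/M$.

Suppose at least half of a layer is reachable. Each vertex of the next layer is then reachable independently with probability at least $1-e^{-4}$. So at least half of that layer is reachable, except with probability $e^{-cM}$. A path through all layers costs at most $hm+O(T)$, which gives $\rho=O(1/B)$.

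*Case (a).* Choose the schedule at random. Put $\log W(\ell):=\lfloor h\ell\rfloor+\zeta_\ell$, where the $\zeta_\ell$ are independent integers with
$$\Pr(\zeta_\ell=z)\propto\frac1{1+z^2/B},\qquad|z|\le B^{0.7}.$$
Let $I_e:=I(i,j)$ for an edge from $i$ to $j$. Define its *score* as $y_e:=\lceil I_e\rceil-\log W(\ell_e)$. An edge of score $y\ge0$ is open with probability at least $c2^{-y}$, and it costs at most
$$I_e+\log M+4-y.\tag{9}$$

Let $F_t:=1+\max_e(I_e-h\ell_e)^2/B$, where the maximum is over the edges leaving layer $t$. By (M2) and Doob's inequality, $\mathbb EF_t\le C$. By Azuma's inequality, all $F_t\le B^{0.1}$ except with negligible probability.

Condition on such an input, and fix a vertex of layer $t$ and an integer $y\in[0,\sqrt B]$. Its $M$ outgoing edges have distinct lengths. Over the choice of schedule, each has score $y$ independently with probability at least $c/(\sqrt BF_t)$. By Chernoff's bound, except with negligible probability, every vertex of layer $t$ has at least
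$$K_t:=\Big\lfloor\frac{c_1M}{\sqrt BF_t}\Big\rfloor\ge cB^{0.3}$$
outgoing edges of each such score, for a small constant $c_1$. Retain exactly $K_t$ of them. Thin the open edges so that a retained edge of score $y$ is open with probability exactly $c_22^{-y}$, where $0<c_2\le1$.

We now construct *active* vertices layer by layer. Each active vertex $i$ has an integer mark $x_i$, equal to the total score of an open path from $0$ to $i$. The marks within a layer will differ by at most $\log B$. Initially only vertex $0$ is active, with mark zero. Let
$$\Phi_t:=\sum_{i\text{ active in layer }t}2^{x_i}.$$

Call an integer $z$ a *level* if
$$B^{0.05}\le K_t\Phi_t2^{-z}\le B^{0.1}.$$
There are at least $0.04\log B$ levels, and they differ by at most $\log B$. For each active $i$ and each level $z$, we have $0\le z-x_i=O(\log B)$. Use the $K_t$ retained edges from $i$ of score $z-x_i$.

The probabilities of the used edges at level $z$ sum to $c_2K_t\Phi_t2^{-z}$. The probabilities of all used edges into any one vertex sum to at most $B^{0.1}/K_t=o(1)$. Make a vertex active if exactly one used edge into it is open, and take the level of that edge as its mark. Conditionally on the input, the schedule, and the earlier layers,
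$$\mathbb E\Phi_{t+1}\ge\frac12\sum_z2^z\,c_2K_t\Phi_t2^{-z}\ge cK_t\Phi_t\log B.$$

The vertices contribute independently to $\Phi_{t+1}$, each at most $K_t\Phi_tB^{-0.05}$. By Chernoff's bound, $\Phi_{t+1}$ is at least half its conditional mean, except with negligible probability. Some vertex in the last layer therefore has mark at least
$$\sum_{t<T}\log(cK_t\log B)-\log M.$$
By (9), the segment then costs at most
$$I(0,m)+\sum_{t<T}\Big(\tfrac12\log B-\log\log B+\log F_t+C\Big)+O(B).\tag{10}$$

Fix a schedule for which the probability that (10) fails is at most its negligible average. The expression (10) is nonnegative and does not depend on the schedule. Its expectation is at most
$$hm+T\big(\tfrac12\log B-\log\log B+C\big).$$
Dividing by $m$ and using $T/m\le(h/B)(1+O(B^{-0.05}))$ proves the bound. $\square$

Theorems VI.1 and VI.3 complete the proof of Theorem II.1.

## VII. Conclusion

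For fixed token costs and long phrases, the least redundancy of LZ77 on an irreducible aperiodic Markov chain has three regimes, and length-dependent windows attain each of them. An exponent above one is possible exactly for uniform iid sources. There the best exponent is $3/2$, which a single window cannot reach. With positive varentropy, no such scheme avoids a loss of $\frac12\log B-\log\log B-O(1)$ bits per $B/h$ symbols.

The lower bounds do not cover token costs that depend on earlier tokens or decoded symbols, such as repeat-offset caches, literal-run fields, and context models. The constants in cases (b) and (c) remain open. The schedule used in case (a) need not be monotone, and we have not shown that a monotone one attains the term $-\log\log B$.
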